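# Safe Control Learning on Polytopes Without a Disturbance Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much disturbance a learned controller can tolerate when it must keep an unknown discrete-time system in a prescribed polytope. The system is linear in a known bounded dictionary and in the input, the input set is a polytope, and the disturbance is bounded and adversarial.

We first show that offline design needs slack. Certifying invariance from data gathered inside the polytope can require the true system to tolerate three times the actual disturbance, and this factor is sharp. With any fixed factor of slack, learning a memoryless safe feedback from such data can take exponentially many samples in the number $p$ of unknown parameters.

The main result is an online controller that needs no slack. Suppose that the system matrices and disturbance bounds lie in a known compact set whose one-step predictions differ by at most $\Delta$, and that the polytope is robustly control invariant for the true system. Then the constraint violations, summed over all time with a restart after each exit, are $O(p\Delta)$. For $s$ facets and $m$ box-constrained inputs, the constant is $5s(s+2)^m$. If scaled copies of the polytope are invariant throughout a boundary layer of this thickness, trajectories starting below the layer never exit.

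For deterministic controllers, the order $p\Delta$ is optimal, exponential dependence on $m$ is unavoidable, and the result fails if either polytope is replaced by a Euclidean ball. The controller is not computationally efficient. A fixed-tolerance variant has cost polynomial in the dictionary size when the state and input dimensions are fixed.

## I. Introduction

A safety specification can fail because no controller meets it, or because the design method asks for more than the specification does. When the model is learned from disturbed data, the two causes are hard to tell apart. Three approaches are common: 1) offline certificates that cover every model consistent with the data [1]–[4]; 2) adaptive schemes that update the model during operation [5]–[7]; and 3) switching schemes that discard controllers contradicted by observations [8]–[10].

Modares, Kiumarsi and Modares [1] follow the first approach for nonlinear systems with a prescribed polytopic template. Their cell-wise curvature compensation removes much of the conservatism caused by nonlinear terms. They also report that all their certificates remain sensitive to the disturbance, because its realization in the data is unknown. This leaves a basic question. Can a learned controller tolerate the same disturbances as a controller that knows the system?

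The other two approaches give partial answers. Adaptive tube controllers [5] and adaptive barrier functions [6] impose their conditions on a whole set of models. Ho, Le, Doyle and Yue [7] prove finite mistake bounds without identifying the system. They assume a robust policy for every candidate model, and their bounds that are polynomial in the dimension use convex model sets and a positive robustness margin. If only the true system is known to admit a safe controller and the input matrix is unknown, the relevant model set is nonconvex. Trying candidates one at a time can then cost exponentially many mistakes. Localization [10] discards many candidates at once for certain linear plants.

This paper answers the question for polytopic state and input constraints.

- **Offline limits.** For data collected within the constraints, the worst-case price of a certificate is a factor of three in the disturbance (Theorem 1). Learning a memoryless safe feedback can require exponentially many such samples (Theorem 2).
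- **Learning with no margin.** Given a compact model set containing the true system, one online controller has total violation $O(p\Delta)$ whenever the specification is feasible for the true system (Theorem 3). It needs no excitation, and both the input matrix and the disturbance bounds may be uncertain. An invariant boundary layer of that thickness prevents all exits (Corollary 1).
- **Limits of the result.** The dependence on $p\Delta$ is optimal for deterministic controllers, and neither polytope can be replaced by a ball (Theorem 4). This gives a learning-theoretic reason to prescribe polytopes.

The main new tool is Lemma 2. For any distribution of feasible linear programs over a fixed polytope, it gives one point that satisfies each constraint with probability bounded away from zero. Its proof uses the classical nerve construction [11].

The closest problem we know is linear programming with unknown constraints, where Bei, Chen and Zhang [12] solve a single fixed program from reports of violated constraints. Here the program changes with the state. Our potential function adapts the multiscale entropy of [13], and horizon-independent loss bounds are known in contextual search [14]. Theorem 2 uses the hiding argument from misspecified linear bandits [15], [16].

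**Notations and Definitions.** We write $a_+=\max\{a,0\}$, and $F_i$ denotes the $i$-th row of $F$. Sums of sets are Minkowski sums. $\mathrm{Ent}$ and $\mathrm{KL}$ denote entropy and relative entropy in natural units.

**Definition 1 (Template and gauge).** A template is a bounded set $\mathcal S=\{x\in\mathbb R^n:Fx\le\mathbf 1\}$ with $F\in\mathbb R^{s\times n}$. Its gauge is $V(x)=\max_iF_ix$.

**Definition 2 (Tolerance).** Consider $x^+=f(x,u)+w$ with $u\in\mathcal U$ and $w\in\mathcal W$. A set $\mathcal C$ *tolerates* $\kappa\mathcal W$ if every $x\in\mathcal C$ admits $u\in\mathcal U$ with $f(x,u)+\kappa\mathcal W\subseteq\mathcal C$. It is *robustly control invariant* if it tolerates $\mathcal W$.

## II. Problem Formulation

### A. Problem Setup

Consider the system
$$x^+(t)=A^\star Z(x(t))+B^\star u(t)+w(t),\qquad u(t)\in\mathcal U,\quad w(t)\in\mathcal W. \tag{1}$$
At step $t$ the controller sees $x(t)\in\mathcal S$, applies $u(t)$, and observes $x^+(t)$. In normal operation $x(t+1)=x^+(t)$. We also allow a *restart* at an arbitrary $x(t+1)\in\mathcal S$, which is required after an exit from $\mathcal S$.

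**Assumption 1.** The dictionary $Z:\mathbb R^n\to\mathbb R^N$ is known and bounded on $\mathcal S$.

**Assumption 2.** The template $\mathcal S$ and the polytope $\mathcal U\subset\mathbb R^m$ are known, and $\mathcal W$ is compact. The disturbance may depend on the entire past, including the current input.

A *model* is a triple $\theta=(A,B,\beta)$ with $\beta\in\mathbb R^s$. Its facet maps are
$$H_i^\theta(x,u)=F_i\big(AZ(x)+Bu\big)+\beta_i .$$
The true model is $\theta^\star=(A^\star,B^\star,\beta^\star)$, where $\beta_i^\star=\max_{w\in\mathcal W}F_iw$. Therefore
$$F_ix^+(t)\le H_i^{\theta^\star}(x(t),u(t))\quad\text{for all }i\text{ and }t. \tag{2}$$
The distance between two models is
$$d(\theta,\theta')=\sup_{x\in\mathcal S,\,u\in\mathcal U}\ \max_i\big|H_i^\theta(x,u)-H_i^{\theta'}(x,u)\big| .$$

**Assumption 3.** The true model lies in a known compact set $\Theta$. Its affine hull has dimension $p\le n(N+m)+s$, and its $d$-diameter is $\Delta>0$.

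A specification is a function $\ell:\mathcal S\to\mathbb R$. A model is *feasible* if
$$\min_{u\in\mathcal U}\max_iH_i^\theta(x,u)\le\ell(x)\quad\text{for all }x\in\mathcal S. \tag{3}$$
The *violation* at step $t$ is
$$e(t)=\big(V(x^+(t))-\ell(x(t))\big)_+ .$$

**Remark 1.** The true model is feasible exactly when some controller with full knowledge of the system has no violations. The choice $\ell\equiv\lambda$ expresses $\lambda$-contractivity as in [1], and $\ell\equiv1$ expresses invariance. The choice $\ell=\max\{V,\alpha\}$ expresses invariance of $r\mathcal S$ for every $r\in[\alpha,1]$.

**Problem 1: Safe control learning without a margin.** Under Assumptions 1–3, find a controller whose total violation is bounded independently of the horizon whenever $\theta^\star$ is feasible.

### B. Data-based Representation of the Model Set

The set $\Theta$ may come from physical bounds or from an experiment. In this subsection and in Theorem 1, $\mathcal W$ is known, convex and symmetric about the origin.

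Put $\zeta(x,u)=[Z(x)^\top\ u^\top]^\top$. Given $T$ samples, let $D_0$ have columns $\zeta(x(t),u(t))$ and let $X_1$ have columns $x^+(t)$. A pair $(A,B)$ is *consistent* if every column of $X_1-[A\ B]D_0$ lies in $\mathcal W$. Define
$$\rho=\sup_{x\in\mathcal S,\,u\in\mathcal U}\ \min\{\|g\|_1:D_0g=\zeta(x,u)\}.$$
The next lemma restates the standard representation used in [1], [3].

**Lemma 1.** *If $\rho<\infty$, the predictions of two consistent pairs at any point of $\mathcal S\times\mathcal U$ differ by an element of $2\rho\mathcal W$. If $D_0$ has full row rank, the consistent pairs with $\beta=\beta^\star$ form a compact set with $p\le n(N+m)$ and $\Delta\le2\rho\max_i\beta_i^\star$.*

*Proof:* Let $W_0$ be the residual matrix of a consistent pair. If $D_0g=\zeta$, then $[A\ B]\zeta=(X_1-W_0)g$. Two predictions thus differ by $(W_0'-W_0)g\in2\|g\|_1\mathcal W$. The consistent set is closed, and full row rank makes it bounded. ∎

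## III. Limits of Offline Data-based Safe Control

Say that the data *certify* $\mathcal S$ if every $x\in\mathcal S$ admits one $u\in\mathcal U$ with $AZ(x)+Bu+\mathcal W\subseteq\mathcal S$ for all consistent pairs. Any invariance certificate based only on the data and on $\mathcal W$ implies this property, including those of [1].

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $\mathcal S$ tolerates $\kappa\mathcal W$ for the true system and $\kappa>3$, there is a finite set of experiments in $\mathcal S\times\mathcal U$ whose data certify $\mathcal S$ for every disturbance realization.*

*(ii) For every $\kappa\in[1,3)$, there are a scalar linear system for which $\mathcal S$ tolerates $\kappa\mathcal W$ and a disturbance rule under which no data collected in $\mathcal S\times\mathcal U$ certify $\mathcal S$.*

*Proof:* See Appendix. ∎

One could give up the certificate and ask only for a feedback that is in fact safe. This can still be very expensive.

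**Theorem 2.** *Let $p\ge400$ and $1\le\kappa\le\sqrt p$. There is a known family of systems with $n=3$, $m=1$, $s=6$, a continuous dictionary and $p$ unknown coefficients, such that:*

*(i) $\mathcal S$ tolerates $\kappa\mathcal W$ for every member.*

*(ii) Suppose a randomized learner makes at most $\frac15\exp\big(p/(288\kappa^2)\big)$ adaptive experiments in $\mathcal S\times\mathcal U$ and returns a feedback $\pi:\mathcal S\to\mathcal U$. For some member and some disturbance rule during the experiments, with probability above $1/2$ the closed loop can be driven from the origin out of $\mathcal S$.*

*(iii) The controller of Theorem 3, with no prior experiments, keeps every trajectory from the origin in $\mathcal S$.*

*Proof:* See Appendix. ∎

In general, then, learning has to continue during operation. The following example shows the main obstacle to doing so.

**Motivating Example.** Let $x^+=x+bu+w$ with $|u|\le1$, $|w|\le h$, $|b|\le h$ and $\ell(x)=\max\{|x|,h\}$, where $0<h\le1$. Only $b=h$ and $b=-h$ are feasible, and neither has any margin. The disturbance $w=-bu$ hides the sign of $b$ for as long as it likes. The average of the two feasible models has no control authority, so tracking the center of the model set does not produce a safe input.

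## IV. A Safe Control Design with No Disturbance Margin

### A. Choosing an Input from Many Models

The controller keeps a probability distribution over feasible models. Each model has a safe input, but these inputs may all differ, so no input need be safe for a substantial fraction of the models. The next lemma shows that such an input does exist when the facets are counted separately. Define
$$M=\sum_{\Gamma}s^{\dim\Gamma+1}, \tag{4}$$
where $\Gamma$ runs over the nonempty faces of $\mathcal U$, including $\mathcal U$ itself. For a box, $M=s(s+2)^m$.

**Lemma 2.** *Let $q_1,\dots,q_s$ be random affine functions on the polytope $\mathcal U$, with any joint distribution. Suppose that almost surely some $u\in\mathcal U$ satisfies $\max_iq_i(u)\le0$. Then there is a deterministic $\bar u\in\mathcal U$ such that*
$$\mathbb P\{q_i(\bar u)\le0\}\ge1/M\qquad\text{for every }i .$$

*Proof:* See Appendix. ∎

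Whichever facet is violated after $\bar u$ is applied, at least a fraction $1/M$ of the models predicted that this could not happen.

### B. The Controller

For each $k\ge1$, fix a maximal subset $\mathcal N_k\subseteq\Theta$ whose points are more than $\delta_k=2^{-k-1}\Delta$ apart. Every model in $\Theta$ is within $\delta_k$ of $\mathcal N_k$. Since $d$ comes from a seminorm, the usual volume bound gives
$$|\mathcal N_k|\le(1+2^{k+2})^p. \tag{5}$$
A *labelled model* is a sequence $(\theta,c_1,c_2,\dots)$ with $c_k\in\mathcal N_k$ and $d(\theta,c_k)\le\delta_k$. For a probability measure $\mu$ on labelled models, let $\mu^k$ be the law of $c_k$, and set
$$\Psi(\mu)=\sum_{k\ge1}\omega_k\,\mathrm{Ent}(\mu^k),\qquad \omega_k=\frac{2}{k(k+1)(k+2)}. \tag{6}$$

Let $\Sigma_0$ be the set of feasible models in $\Theta$. At step $t$ the controller proceeds as follows.

1. If $\Sigma_t$ is empty, stop. Otherwise choose $\mu_t$ maximizing $\Psi$ among measures on labelled models with $\theta\in\Sigma_t$.
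2. Apply the input given by Lemma 2 for $q_i(u)=H_i^\theta(x(t),u)-\ell(x(t))$ under $\mu_t$.
3. Observe $x^+(t)$ and set
$$\Sigma_{t+1}=\{\theta\in\Sigma_t:\ H_i^\theta(x(t),u(t))\ge F_ix^+(t)\ \text{for all }i\}. \tag{7}$$

**Theorem 3.** *Let Assumptions 1–3 hold. The controller is well defined, and it never stops if $\theta^\star$ is feasible. On every run, for all disturbances and restarts,*
$$\sum_te(t)\le5Mp\,\Delta, \tag{8}$$
*and for every integer $k\ge1$,*
$$\#\{t:e(t)>2^{-k}\Delta\}\le2Mp\,k(k+1). \tag{9}$$

*Proof:* See Appendix. ∎

Since the violations have a bounded sum, a layer of fixed thickness absorbs them for all time.

**Corollary 1.** *Let Assumptions 1–3 hold, and let $\theta^\star$ be feasible for a specification with $\ell\le\max\{V,\alpha\}$. If there are no restarts and*
$$\max\{V(x(0)),\alpha\}+5Mp\Delta\le1,$$
*then $x(t)\in\mathcal S$ for all $t$. If moreover $\ell=\lambda V+(1-\lambda)\alpha$ with $\lambda\in[0,1)$, then $\limsup_{t\to\infty}V(x(t))\le\alpha$.*

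*Proof:* See Appendix. ∎

**Remark 2.** Apart from (5), the proof of Theorem 3 uses only that the facet maps are affine in $u$ and that the model set is compact under $d$. It therefore extends to systems $x^+=f(x)+G(x)u+w$. Replace (6) by the entropy of a single net $\mathcal N$ of radius $\varepsilon/2$. When the true model is feasible, the same proof gives at most $M\ln|\mathcal N|$ violations larger than $\varepsilon$. If the only knowledge of $f$ and $G$ is a bound on their derivatives of order zero to two, this is $O(M\varepsilon^{-n/2})$ by the entropy estimate of [17].

At a fixed tolerance, Lemma 2 can instead be combined with weighted majority [18] and the ellipsoid method [19]. Write $\theta=(\vartheta,B)$, where $\vartheta=(A,\beta)\in\mathbb R^{p'}$ and $p'=nN+s$. Let $r_u$ be the number of inequalities defining $\mathcal U$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\theta^\star$ be feasible, and fix $\varepsilon>0$. Suppose the following are known:*

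- *a Euclidean Lipschitz constant $L$ of all facet maps with respect to $\vartheta$, valid on $\mathcal S\times\mathcal U$;*
- *a ball of radius $R$ that contains the ball of radius $\varepsilon/L$ about $\vartheta^\star$;*
- *a list of $J$ matrices, one of which satisfies $|F_i(B-B^\star)u|\le\varepsilon$ for all $i$ and all $u\in\mathcal U$.*

*Put $K=\lceil2p'(p'+1)\ln(LR/\varepsilon)\rceil$. There is a controller for which $e(t)>4\varepsilon$ at most $2M(K+\ln J)$ times. Each step uses at most $J(K+1)$ linear programs in $m+1$ variables, at most as many ellipsoid updates, and a search over at most $(sJ+r_u)^m$ inputs.*

*Proof:* See Appendix. ∎

### C. Lower Bounds

**Theorem 4.** *In each of the following cases there is an instance in which every model in $\Theta$ is feasible. The stated conclusion holds for every deterministic controller, with arbitrary memory, for some true model and some disturbances. In (i)–(iii), $\ell=\max\{V,\alpha\}$, $V(x(0))=\alpha\in(0,1]$, and there are no restarts.*

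*(i) Let $n=3$, $m=1$, $s=6$, and let $p$ and $\Delta$ be arbitrary. The state leaves $\mathcal S$ if $\alpha+p\Delta/2>1$.*

*(ii) Let $n=1$, $\mathcal U=[-1,1]^m$, $p=m$ and $\Delta\le2\alpha$. The state leaves $\mathcal S$ if $\alpha+(2^m-1)\Delta/(2m)>1$.*

*(iii) Let $n=1$, and let $\mathcal U$ be the Euclidean unit ball in $\mathbb R^4$. The state leaves $\mathcal S$, however small $\alpha$ and $\Delta\le2\alpha$ are.*

*(iv) Let $\mathcal U=[-1,1]^3$, let $\mathcal S$ be the Euclidean unit ball in $\mathbb R^4$ with $V=\|\cdot\|_2$, and let $\ell\equiv1$. With restarts, the total violation exceeds any prescribed constant.*

*The systems in (ii)–(iv) are linear.*

*Proof:* See Appendix. ∎

### D. Discussion

*1) Feasibility.* The distinction drawn in [1] between structural and algorithmic infeasibility disappears for this controller. If it stops, no controller meets the specification on the true system. Until then, (8) holds. The guarantee of continued operation is conditional on feasibility and is not an advance certificate. By Theorem 1, such a certificate may be unobtainable.

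*2) Computational complexity.* Theorem 3 is an existence result. Its nets have size exponential in $p$, and it uses the exact set of feasible models. Proposition 1 avoids both difficulties by testing feasibility only at the current state. A grid over a bounded range of input matrices gives $J=O(\varepsilon^{-nm})$. For fixed $n$ and $m$, the arithmetic cost per step is then polynomial in $N$, $s$, $r_u$, $1/\varepsilon$ and $\ln(LR/\varepsilon)$.

## V. Worked Examples

The calculations in this section are analytical.

### A. Three-dimensional System

Take the three-dimensional example of [1], with its coefficients $e_1=-0.01$ and $e_2=-0.005$. Use the constraints $|x_i|\le0.5$, $|u|\le1$ and $|w_i|\le h$.

On this box, the three components of the drift have largest magnitudes $0.45875$, $0.555$ and $0.437875$. The input acts only on the second component and reduces its bound to $0.455$. The box is therefore robustly control invariant exactly when $h\le0.04125$. This range includes $h=0.03$, where the programs of [1] are reported to be infeasible.

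Now suppose the data are collected inside the box while $w=(2hx_1,0,0)$. Increasing the coefficient of $x_1$ in the first row by $4h$ gives a consistent model. Certification then requires $0.45875+3h\le0.5$, that is, $h\le0.01375$.

Theorem 3 applies throughout $h\le0.04125$, with $M=48$ and $p\le24$. It gives finite total violation with restarts. Its constant is too large for Corollary 1 to exclude exits at these noise levels.

### B. Sampled Systems

Let $x^+=x+T_s\big(AZ(x)+Bu+w\big)$, where the parameters and disturbance bounds range over a fixed compact set. Then $\Delta=T_s\Delta_1$ for a constant $\Delta_1$.

Suppose $r\mathcal S$ is robustly control invariant for the true sampled system for all $r\in[\alpha,1]$, and that
$$T_s\le\frac{1-\alpha}{5Mp\Delta_1}.$$
By Corollary 1, every trajectory starting in $\alpha\mathcal S$ stays in $\mathcal S$, with no prior experiment and no disturbance margin. Faster sampling does not remove the offline factor of three, since the example in Theorem 1(ii) can be taken with $h=b=T_s$.

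## VI. Conclusion

For data collected within the constraints, offline certification of a polytope has a sharp worst-case price of three in the disturbance. Online learning with polytopic state and input constraints replaces this permanent loss by a total violation of order $p\Delta$, provided the true system is feasible. The order is optimal for deterministic controllers, and the guarantee fails for Euclidean balls. The optimal dependence on the number of facets remains open, as does an efficient implementation when the state dimension grows.

## VII. Appendix

*Proof of Theorem 1:* (i) Let $\mathcal K$ be the closed symmetric convex hull of the bounded set $\zeta(\mathcal S\times\mathcal U)$. It is the unit ball of a norm on its span. For $\delta\in(0,1)$, take a finite $\delta$-net of $\zeta(\mathcal S\times\mathcal U)$ in this norm, and run one experiment for each net point.

The symmetric convex hull $\mathcal P$ of the net satisfies $\mathcal K\subseteq\mathcal P+\delta\mathcal K$. Comparing support functions gives $(1-\delta)\mathcal K\subseteq\mathcal P$, so $\rho\le1/(1-\delta)$. Choose $\delta$ so that $1+2\rho\le\kappa$. By Lemma 1, every consistent pair satisfies
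$$AZ(x)+Bu+\mathcal W\subseteq A^\star Z(x)+B^\star u+\kappa\mathcal W .$$
The inputs that tolerate $\kappa\mathcal W$ therefore certify $\mathcal S$.

(ii) Let $\mathcal S=\mathcal U=[-1,1]$ and $\mathcal W=[-h,h]$, with $0<h\le1/3$ and $b>0$. Consider
$$x^+=(1-\kappa h+b)x+bu+w .$$
The feedback $u=-x$ shows that $\mathcal S$ tolerates $\kappa\mathcal W$. Suppose $w=hx$ during the experiments. The model whose state coefficient is larger by $2h$ is consistent, with residual $-hx$. For that model, the successor of $x=1$ under $w=h$ is at least $1+(3-\kappa)h>1$ for every input. ∎

*Proof of Theorem 2:* Put $h=1/(6000p\kappa)$ and $a=12\kappa h$. Write $x=(\xi,y,z)$ and take
$$\mathcal S=\{|\xi|\le1,\ |y|+|z|\le1\},\qquad\mathcal U=[-a,a],\qquad\mathcal W=[-h,h]^3 .$$
Let $\varphi:\mathbb R\to[-1/p,1/p]^p$ be continuous, vanish at $0$, and visit every vertex of this cube on $[-h,h]$. For $\sigma\in\{\pm1\}^p$ consider
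$$\begin{aligned}\xi^+&=w_1,\\ y^+&=a\,\sigma^\top\varphi(\xi)+u+w_2,\\ z^+&=(|y|+|z|-2\kappa h)_++w_3 .\end{aligned} \tag{10}$$

The input $u=-a\sigma^\top\varphi(\xi)$ gives $V(x^+)\le\max\{V(x),2\kappa h\}$ for all $w\in\kappa\mathcal W$. This proves (i). Here $M=48$ and $\Delta=2a$, so
$$2\kappa h+5Mp\Delta=(2+5760p)\kappa h\le1 .$$
Corollary 1 with $\ell=\max\{V,2\kappa h\}$ proves (iii).

For (ii), draw $\sigma$ uniformly. During an experiment set $w_1=w_3=0$. Set $w_2=-a\sigma^\top\varphi(\xi)$ if this lies in $[-h,h]$, and $w_2=0$ otherwise.

Fix the learner's randomness. Let $\pi_0$ be its output in the reference run where all answers are generated with $\sigma=0$ and $w=0$. At each experiment of that run, Hoeffding's inequality gives
$$\mathbb P\{|a\sigma^\top\varphi(\xi)|>h\}\le2e^{-p/(288\kappa^2)} .$$
With probability at least $3/5$, the actual run therefore agrees with the reference run and returns $\pi_0$.

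Consider the grid points $(y,z)\in h\mathbb Z^2$ with $|y|+|z|\le1$. There are at most $9/h^2$ of them. Say that such a point *serves* $\sigma$ if
$$|a\sigma^\top\varphi(\xi)+\pi_0(\xi,y,z)|\le a/4\quad\text{for all }|\xi|\le h. \tag{11}$$
If one point serves both $\sigma$ and $\sigma'$, then $\|\sigma-\sigma'\|_1\le p/2$, so $\sigma^\top\sigma'\ge p/2$. By Hoeffding's inequality, each point serves a fraction at most $e^{-p/8}$ of the sign vectors. Also $9h^{-2}e^{-p/8}<1/10$ for $p\ge400$ and $\kappa\le\sqrt p$. With probability above $1/2$, the learner thus returns $\pi_0$ and no grid point serves $\sigma$.

On this event, start at the origin. At each step use $w_2$ and $w_3$ to round $y^+$ and $z^+$ away from zero to multiples of $h$. If the new point is still in $\mathcal S$, use $w_1$ to select a value of $\xi^+$ at which (11) fails there.

From the second step on, $|y^+|\ge a/4=3\kappa h$ and $z^+\ge|y|+|z|-2\kappa h$. Hence $|y|+|z|$ grows by at least $\kappa h$ per step, and the state exits. Averaging over the learner's randomness gives one $\sigma$ for which this happens with probability above $1/2$. ∎

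*Proof of Lemma 2:* The case where $\mathcal U$ is a point is immediate. Otherwise let
$$G_i=\big\{u\in\mathcal U:\mathbb P\{q_i(u)\le0\}<1/M\big\}.$$
By the reverse Fatou lemma, $u\mapsto\mathbb P\{q_i(u)\le0\}$ is upper semicontinuous. Each $G_i$ is therefore relatively open. Suppose the lemma fails, so that these sets cover $\mathcal U$.

Consider a face $\Gamma$ and a nonempty $I\subseteq\{1,\dots,s\}$ with $|I|\le\dim\Gamma+1$. Whenever $\Gamma\cap\bigcap_{i\in I}G_i$ is nonempty, choose a point $v(\Gamma,I)$ in it. Let $P_i\subseteq G_i$ consist of the chosen points with $i\in I$. For a given face, each pair $(i,I)$ with $i\in I$ arises from a sequence of $\dim\Gamma+1$ indices beginning with $i$. Thus $\sum_i|P_i|\le M$. We claim that
$$\mathcal U=\bigcup_i\operatorname{conv}P_i. \tag{12}$$

Triangulate $\mathcal U$ so finely that the closed star of each vertex lies in some $G_i$, and label the vertex with such an $i$. For a simplex $\tau$, let $I(\tau)$ be its set of labels and let $\Gamma(\tau)$ be the smallest face containing it. Then
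$$\tau\subseteq\Gamma(\tau)\cap\bigcap_{i\in I(\tau)}G_i,\qquad |I(\tau)|\le\dim\Gamma(\tau)+1 .$$
Map the barycenter of $\tau$ to $v(\Gamma(\tau),I(\tau))$, and extend affinely over the barycentric subdivision. This defines a continuous map $\phi:\mathcal U\to\mathcal U$.

A simplex of the subdivision corresponds to a chain $\tau_0\subset\dots\subset\tau_r$. Any label $i$ of $\tau_0$ belongs to every $I(\tau_j)$, so $\phi$ maps this simplex into $\operatorname{conv}P_i$. If the simplex lies in a face of $\mathcal U$, so does every $\tau_j$, and hence so does its image. Thus $\phi$ maps each face into itself.

Straight lines now give a homotopy, within the relative boundary $\partial\mathcal U$, from $\phi|_{\partial\mathcal U}$ to the identity. If $\phi$ missed a relative interior point, radial projection from that point would make the identity of the sphere $\partial\mathcal U$ null-homotopic. This is impossible. The image of $\phi$ is closed, so $\phi$ is onto, which proves (12).

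For each $v\in P_i$, the event $q_i(v)\le0$ has probability less than $1/M$. By the union bound, with positive probability $q_i>0$ on $P_i$ for every $i$. On this event $q_i>0$ on $\operatorname{conv}P_i$, because $q_i$ is affine. By (12), every $u\in\mathcal U$ then violates some constraint. This contradicts almost sure feasibility. ∎

*Proof of Theorem 3:*

*Step 1: The controller is well defined.* Conditions (3) and (7) are closed, so the sets $\Sigma_t$ are compact and decreasing. The labelled models with $\theta\in\Sigma_t$ form a compact subset of $\Theta\times\prod_k\mathcal N_k$. The probability measures on that subset are weakly compact.

By (5), $\ln|\mathcal N_k|\le\frac34p(k+2)$. The series (6) therefore converges uniformly, $\Psi$ is weakly continuous, and
$$0\le\Psi\le\sum_{k\ge1}\frac{3p}{2k(k+1)}=\frac{3p}{2}. \tag{13}$$
Hence $\mu_t$ exists when $\Sigma_t\ne\emptyset$. All models in $\Sigma_t$ are feasible, so Lemma 2 applies. If $\theta^\star$ is feasible, (2) keeps it in every $\Sigma_t$, and the controller never stops.

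For each facet $i$, Lemma 2 gives some $\theta\in\Theta$ with $H_i^\theta(x(t),u(t))\le\ell(x(t))$. Together with (2), this shows that $e(t)\le\Delta$.

*Step 2: A violation removes labels at every finer scale.* Suppose $e(t)>2^{-k}\Delta$ and $\Sigma_{t+1}\neq\emptyset$. Choose $i$ with $F_ix^+(t)=V(x^+(t))$, and write
$$q(\theta)=H_i^\theta(x(t),u(t))-\ell(x(t)).$$
This function is $1$-Lipschitz for $d$. Fix $j\ge k$ and put
$$E_j=\{c\in\mathcal N_j:q(c)\le\delta_j\}.$$
If $q(\theta)\le0$, then $c_j\in E_j$. Thus $\mu_t^j(E_j)\ge1/M$ by the choice of $u(t)$. If $\theta\in\Sigma_{t+1}$, then $q(\theta)\ge e(t)>2\delta_j$, so $c_j\notin E_j$. Thus $\mu_{t+1}^j(E_j)=0$.

*Step 3: The potential decreases.* For $\eta\in(0,1)$, let $\nu=(1-\eta)\mu_t+\eta\mu_{t+1}$. For every $j$,
$$\mathrm{Ent}(\nu^j)=(1-\eta)\big[\mathrm{Ent}(\mu_t^j)+\mathrm{KL}(\mu_t^j\|\nu^j)\big]+\eta\big[\mathrm{Ent}(\mu_{t+1}^j)+\mathrm{KL}(\mu_{t+1}^j\|\nu^j)\big].$$
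The measure $\nu$ is admissible at step $t$, so $\Psi(\nu)\le\Psi(\mu_t)$. Sum the identity with weights $\omega_j$, drop the first relative entropy, and divide by $\eta$. This gives
$$\Psi(\mu_t)-\Psi(\mu_{t+1})\ge\sum_j\omega_j\,\mathrm{KL}(\mu_{t+1}^j\|\nu^j).$$
For $j\ge k$, Step 2 and Jensen's inequality give
$$\mathrm{KL}(\mu_{t+1}^j\|\nu^j)\ge-\ln\big(1-\nu^j(E_j)\big)\ge\frac{1-\eta}{M}.$$
Since $\sum_{j\ge k}\omega_j=1/(k(k+1))$, letting $\eta\to0$ yields
$$\Psi(\mu_t)-\Psi(\mu_{t+1})\ge\frac1{Mk(k+1)}. \tag{14}$$

*Step 4: Summation.* The sequence $\Psi(\mu_t)$ is nonincreasing. First consider the steps with $\Sigma_{t+1}\ne\emptyset$. By (13) and (14), at most $\frac32Mp\,k(k+1)$ of them have $e(t)>2^{-k}\Delta$.

If $e(t)>0$, choose $k\ge1$ with $2^{-k}\Delta<e(t)\le2^{1-k}\Delta$. Since $2^{1-k}k(k+1)\le3$ for every integer $k\ge1$, (14) gives
$$e(t)\le3M\Delta\big(\Psi(\mu_t)-\Psi(\mu_{t+1})\big).$$
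These violations therefore sum to at most $\frac92Mp\Delta$.

At most one step empties the model set, and its violation is at most $\Delta$. Since $Mp\ge2$, including this step gives (8) and (9). ∎

*Proof of Corollary 1:* While the state is in $\mathcal S$,
$$\max\{V(x(t+1)),\alpha\}\le\max\{V(x(t)),\alpha\}+e(t).$$
If $x(0),\dots,x(t)\in\mathcal S$, apply (8) to this finite run to obtain $V(x(t+1))\le1$. Induction proves the first claim. For the second, use
$$V(x(t+1))-\alpha\le\lambda\big(V(x(t))-\alpha\big)+e(t)$$
and $e(t)\to0$. ∎

*Proof of Proposition 1:* Each listed matrix $B$ keeps an ellipsoid in $\vartheta$-space, initially the given ball, with center $\vartheta_B$. It also keeps a weight, initially $1$. A *cut* performs a central-cut ellipsoid update and halves the weight. A candidate is discarded after $K+1$ cuts.

At state $x$, define
$$\chi_B(\vartheta)=\min_{u\in\mathcal U}\max_iH_i^{(\vartheta,B)}(x,u)-\ell(x).$$
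This function is convex, being a partial minimum of a jointly convex function. One linear program gives its value and a subgradient. While $\chi_B(\vartheta_B)>2\varepsilon$, cut with this subgradient. Discard the candidate if the subgradient is zero.

Next apply Lemma 2 to the functions $H_i^{(\vartheta_B,B)}(x,\cdot)-\ell(x)-2\varepsilon$, with the remaining candidates drawn in proportion to their weights. The inequalities satisfied by $\bar u$, together with those of $\mathcal U$, define a polytope. Every vertex of this polytope satisfies the conclusion of the lemma. It therefore suffices to search the points determined by $m$ of the at most $sJ+r_u$ hyperplanes.

If $F_ix^+-\ell(x)>4\varepsilon$ for some $i$, fix one such $i$. Cut every candidate whose center predicted $H_i-\ell(x)\le2\varepsilon$. Keep the half-space on which the prediction is at least that of the center. This multiplies the total weight by at most $1-1/(2M)$.

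Consider the candidate close to $B^\star$. On the ball of radius $\varepsilon/L$ about $\vartheta^\star$, its facet maps differ from the true ones by at most $2\varepsilon$. By (3) and (2), neither kind of cut removes any point of this ball.

Each cut multiplies the ellipsoid's volume by at most $e^{-1/(2(p'+1))}$ [19]. This candidate therefore receives at most $K$ cuts, and the total weight stays at least $2^{-K}$. The initial total weight is $J$, which gives the stated bound. ∎

*Proof of Theorem 4:* (i) Use (10) and the sets defined before it, now with $\kappa=1$, $h=\alpha/2$ and $a=\Delta/2$. Let $\varphi$ be continuous with $\varphi(0)=0$ and $\|\varphi\|_1\le1$, and let it visit every coordinate vector on $[-h,h]$. Cancellation shows that every model is feasible, and the diameter is $2a=\Delta$.

Start at $(0,0,\alpha)$. Use $w_1$ to make $\varphi(\xi(t))$ the $t$-th coordinate vector for $t=1,\dots,p$. Always take $w_3=h$, and take $w_2=\pm h$ so as to increase $|y^+|$.

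The sign $\sigma_t$ has no effect before step $t$, so it can be chosen to agree with the sign of $u(t)$. Then $|y|+|z|$ does not decrease at step $0$ and grows by at least $a$ at each of the next $p$ steps. The state therefore exits.

(ii) Put $h=\Delta/2\le\alpha$, and consider
$$x^+=x-\frac hm\sigma^\top u+w,\qquad |w|\le h,\quad\sigma\in\{\pm1\}^m .$$
The input $u=\sigma\,\mathrm{sat}(x/h)$, where $\mathrm{sat}$ clips to $[-1,1]$, gives $|x^+|\le\max\{|x|,h\}$. Every model is thus feasible.

Present the trajectory $x(t)=\alpha+th/m$ to the controller until it exits, which takes at most $2^m-1$ steps. Some open orthant contains none of the resulting inputs. Let $\sigma$ be its sign vector. Then $\sigma^\top u(t)\le m-1$, and
$$w(t)=\frac hm\big(1+\sigma^\top u(t)\big)\in[-h,h]$$
produces the presented trajectory.

(iii) Put $h=\Delta/2$, and use $x^+=x-h\sigma^\top u+w$ with $|w|\le h$ and $\sigma$ on the unit sphere of $\mathbb R^4$. The same feedback proves feasibility.

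For small $\varepsilon>0$, present $x(t)=\alpha+t\varepsilon h$, which exits within $\lceil1/(\varepsilon h)\rceil$ steps. The required disturbance $h(\varepsilon+\sigma^\top u(t))$ is admissible whenever $\sigma^\top u(t)\le1-\varepsilon$. Each input excludes a spherical cap of measure $O(\varepsilon^{3/2})$. The total excluded measure is $O(\varepsilon^{1/2}/h)$, so some $\sigma$ remains when $\varepsilon$ is small.

(iv) Let $\mathcal W=\mathcal S$ and fix $0<\gamma\le1/8$. For $\sigma\in[-1,1]^3$ consider
$$x^+=\gamma\begin{bmatrix}I_3\\-\sigma^\top\end{bmatrix}(u-\sigma x_1)+w .$$
The input $u=\sigma x_1$ makes $\mathcal S$ invariant. Restart at $(1,0,0,0)$ at every step, and let $y$ be the disturbance-free successor. Put $v=(u,1)/\|(u,1)\|_2$. Then
$$v^\top y=\frac{\gamma\|u-\sigma\|_2^2}{\|(u,1)\|_2}\ge\frac\gamma2\|u-\sigma\|_2^2,\qquad \|y\|_2^2\le4\gamma^2\|u-\sigma\|_2^2\le\frac\gamma2\|u-\sigma\|_2^2 .$$
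For $0<\varepsilon\le1$ it follows that
$$\|(1+\varepsilon)v-y\|_2^2\le1+3\varepsilon-\frac\gamma2\|u-\sigma\|_2^2 .$$
Hence the successor $(1+\varepsilon)v$ is admissible whenever $\|u-\sigma\|_2^2\ge6\varepsilon/\gamma$. It does not depend on $\sigma$, and its violation is $\varepsilon$.

Given $C>0$, present this successor for $\lfloor C/\varepsilon\rfloor+1$ steps. Each step excludes a set of $\sigma$ of volume $O((\varepsilon/\gamma)^{3/2})$. For small $\varepsilon$ some $\sigma$ remains, and for that model the total violation exceeds $C$. ∎
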